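\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,sort]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\convp}{\stackrel{p}{\longrightarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
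\newtheorem{remark}{Remark}

\begin{document}

\title{Reconstruction of Sparse Random Networks from Common Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of common connections of two vertices is widely used as an indicator of whether they are linked. We ask how much of a sparse exchangeable network these numbers reveal when they are known exactly for all pairs, together with the degrees. Suppose that the graphex function is integrable, and lies strictly between 0 and 1 for almost every pair of latent values that carry edges. We show that a deterministic polynomial-time rule, which does not know the graphex function, recovers the network with a number of errors that is, in probability, a vanishing fraction of the number of links. No further tail condition is needed. The proof shows that the adjacency eigenvalues which are multiple, or whose eigenvectors are orthogonal to the constant vector, carry a vanishing share of the sum of squared eigenvalues. We also study individual vertices in two regularly varying classes. For monotone separable graphex functions, all but a vanishing fraction of the neighborhoods are recovered exactly. For non-separable functions such as $(1+x+y)^{-\alpha}$, $\alpha>2$, a non-vanishing fraction of the neighborhoods is not determined by the counts.
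\end{abstract}

\section{Introduction}

Two people with many mutual friends are more likely to be friends themselves. This observation \citep{newman} has made the number of common connections a standard score in link prediction \citep{lnk}, and its consistency has been studied for block models \citep{scb}. The score is noisy when it is read one pair at a time. It is natural to ask how much information about the links is present in the scores of all pairs together. The answer matters both to those who use the counts and to those who release them while keeping the links private.

\citet{dwd} initiated the study of common connections in sparse exchangeable graphs with multivariate regularly varying graphex functions, motivated by the role of these counts as indicators of links. They obtained limit results for the distribution of the counts, and found different behavior for separable and non-separable functions. Our concern is the inverse problem. If $A$ is the adjacency matrix, then the counts are the off-diagonal entries of $C=A^2$, and the degrees form its diagonal. Recovering $A$ from $C$ involves choosing a sign for every eigenvalue. \citet{egt} proposed a greedy heuristic for this choice. \citet{grand} added combinatorial deductions, reported good performance on real networks, and suggested that the problem may be NP-hard in the worst case.

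The closest rigorous results concern the walk matrix, whose columns are $\bone,A\bone,A^2\bone,\ldots$. A graph whose walk matrix has full rank is called controllable \citep{godsil}, and is determined by this matrix; see \citet{ls}. The walk matrix can be computed from $C$, as we note below. Hence the theorem of \citet{ot}, that $G(n,1/2)$ is controllable with high probability, solves the problem for that model. Their proof uses the symmetry of the centered edge variables. For generalized Wigner matrices, the eigenvector normality of \citet{by} implies that most eigenvectors are not orthogonal to a fixed vector, which is an approximate form of controllability.

These results do not apply to graphex processes \citep{cf,vr,bcch}. Such graphs are inhomogeneous, and in the power-law regime most of their vertices have bounded degree although the average degree diverges \citep{cpr}. They can be far from controllable, since two leaves attached to the same vertex already make the walk matrix singular. We know of no earlier guarantee for reconstruction from $C$ in this setting, even with unlimited computation.

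In this paper, we prove that the common connections of a graphex process reveal almost all of its links. We assume only that the graphex function is integrable, lies strictly between $0$ and $1$ almost everywhere on a set $\Omega\times\Omega$, and vanishes elsewhere. From the exact matrix $C$ we compute, in polynomial time, an estimate $\widehat\cE_t$ of the edge set $\cE_t$ of the graph of size $t$. Our main result, Theorem~\ref{thm:main}, states that
\[
|\widehat\cE_t\,\triangle\,\cE_t|\,/\,|\cE_t|\convp0,\qquad t\to\infty .
\]
In contrast, a rule which looks only at the count of the pair in question makes an expected number of errors of the same order as the number of links, even if it is given all latent variables. We then turn to the neighborhood of a typical vertex, where the distinction made by \citet{dwd} reappears. For monotone separable functions with regularly varying tails, almost all neighborhoods are recovered exactly. For non-separable functions comparable to $h(x\vee y)$, with $h$ regularly varying of index less than $-2$, a non-vanishing fraction of them is not determined by $C$.

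The proof establishes approximate controllability without a local spectral law. We resample the edges within a bounded set of vertices, and follow the inner product of one eigenvector with $\bone$. This quantity may be extremely small, but a potential-theoretic argument shows that, for most eigenvalues, its vanishing forces a polynomial equation of bounded degree in the resampled edges. A Littlewood--Offord inequality shows that such an equation is unlikely to hold.

Section~\ref{sec:frame} describes the model and the reconstruction rule, and derives the spectral estimates that we need. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:nbhd} treats neighborhoods in the separable and non-separable cases, and Section~\ref{sec:concl} discusses what remains open.

\section{Random graphs, walks and eigenvalues}\label{sec:frame}

In this section, we fix the model, reduce reconstruction to a question on eigenvectors, and identify the eigenvalues that matter.

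\subsection{Random graph models}

A \emph{graphex function} is a symmetric measurable $W:\R_+^2\to[0,1]$ with $0<\overline W:=\iint W<\infty$. Its marginals are
\[
\mu_k(x_1,\ldots,x_k)=\int_0^\infty\prod_{j=1}^kW(x_j,z)\,\diff z,\qquad k\ge1.
\]
Let $\Pi$ be a unit-rate Poisson process on $\R_+^2$ with points $v=(\theta_v,\eta_v)$, and let $\Pi_t=\{v\in\Pi:\theta_v\le t\}$. Given $\Pi$, distinct points $u,v$ are joined independently with probability $p_{uv}=W(\eta_u,\eta_v)$; there are no loops. The graph $\cG_t=(\cV_t,\cE_t)$ is the graph induced on $\Pi_t$, with isolated points removed.

We write $A$ for its adjacency matrix, $a_v$ for the column of $v$, and $\bd=(d_v)=A\bone$ for the vector of degrees. The \emph{common connection matrix} is $C=A^2$. Thus $C_{uv}$ counts the common neighbors of $u$ and $v$, and $C_{vv}=d_v$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The abbreviation w.h.p.\ means with probability tending to one as $t\to\infty$.

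\begin{defn}\label{def:nondeg}
A graphex function is \emph{non-degenerate} if there is a measurable $\Omega\subset\R_+$ such that $0<W<1$ almost everywhere on $\Omega^2$, and $W=0$ almost everywhere outside $\Omega^2$.
\end{defn}

Examples are $(1+x)^{-\alpha}(1+y)^{-\alpha}$ with $\alpha>1$, $(1+x+y)^{-\alpha}$ with $\alpha>2$, and the integrable models of \citet{cf}. Taking $\Omega=[0,1]$ gives dense graphon models.

For $L\ge1$, put
\[
\Omega_L=\{x\le L:1/L\le\mu_1(x)\le L\},\qquad H_L=\{v\in\Pi_t:\eta_v\in\Omega_L\}.
\]
These sets increase with $L$, and $\iint_{\Omega_L^2}W\to\overline W$. We use the standard laws of large numbers
\begin{equation}\label{eq:lln}
\frac1{t^2}\sum_{u\ne v\in\Pi_t}f(\eta_u,\eta_v)\convp\iint f,\qquad
\frac1{t^2}\sum_{u,v:\,(\eta_u,\eta_v)\in S}A_{uv}\convp\iint_SW,
\end{equation}
for integrable $f$ and measurable $S$. They follow by truncating and computing two moments with the Slivnyak--Mecke formula. In particular, $|\cE_t|/t^2\convp\overline W/2$. The same formula gives $\E\|A\|_F^2=\overline Wt^2$, and shows that a point with latent value $x$ has a Poisson degree with mean $t\mu_1(x)$. Hence, for every sufficiently large fixed $L$, w.h.p.
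\begin{equation}\label{eq:basic}
\|A\|_F^2\le2\overline Wt^2,\qquad t/L\le|H_L|\le2Lt,\qquad\max_{v\in H_L}d_v\le2Lt .
\end{equation}

Given $\delta>0$, call a pair $\{u,v\}$ \emph{free} if $u\ne v$ and $\delta\le p_{uv}\le1-\delta$. Otherwise, say that $v$ is \emph{blocked} for $u$. Let $H_L^\beta$ be the set of $u\in H_L$ for which at most $\beta t$ vertices of $H_L$ are blocked. Non-degeneracy enters the proof of the main theorem only through the next lemma.

\begin{lemma}\label{lem:free}
Let $W$ be non-degenerate. For all $L\ge1$ and $\beta>0$ there is $\delta>0$ such that $|H_L\setminus H_L^\beta|\le\beta t$ w.h.p.
\end{lemma}

\begin{proof}
Choose $\delta$ so that the part of $\Omega_L^2$ on which $W\notin[\delta,1-\delta]$ has measure less than $\beta^2$. By \eqref{eq:lln}, w.h.p.\ at most $\beta^2t^2$ ordered pairs in $H_L$ are not free.
\end{proof}

\subsection{Walks and the reconstruction rule}

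For the moment, let $A$ be the adjacency matrix of any simple graph with $N$ vertices and edge set $\cE$. Let $\lambda_1\ge\cdots\ge\lambda_N$ be its eigenvalues, with orthonormal eigenvectors $w_1,\ldots,w_N$. For a set $J$ of indices, we call $\en(J)=\sum_{i\in J}\lambda_i^2$ the \emph{weight} of $J$. The total weight is $\|A\|_F^2=2|\cE|$. An index $i$ is \emph{hidden} if $\lambda_i$ is a multiple eigenvalue or $\ip{w_i}{\bone}=0$.

Let $P_\cK$ be the orthogonal projection onto $\cK=\mathrm{span}\{A^j\bone:j\ge0\}$. It commutes with $A$, because $\cK$ is invariant. Define
\[
\widehat A=AP_\cK,\qquad\widehat\cE=\{\{u,v\}:u\ne v,\ \widehat A_{uv}>1/2\},\qquad\cD=\|A-\widehat A\|_F^2 .
\]
It is well known that walk counts determine $A$ on $\cK$; see \citet{ls}. The following elementary lemma connects this fact with common connections.

\begin{lemma}\label{lem:walk}
\begin{enumerate}[(i)]
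\item The matrix $\widehat A$ depends only on $C$, and can be computed from it in time polynomial in $N$.
\item We have $|\widehat\cE\triangle\cE|\le2\cD$. Also $|\cE'\triangle\cE|\le2\cD$ for the edge set $\cE'$ of any simple graph with the same vertices and the same matrix $C$.
\item $\cD$ is at most the weight of the hidden indices.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vector $\bd$ is the diagonal of $C$, and
\[
A^{2j}\bone=C^j\bone,\qquad A^{2j+1}\bone=C^j\bd .
\]
Let $m=\dim\cK$, $X=[\bone,\ldots,A^{m-1}\bone]$ and $Y=[A\bone,\ldots,A^m\bone]$. The columns of $X$ form a basis of $\cK$, so $\widehat A=Y(X^\top X)^{-1}X^\top$. The entries of $A^j\bone$, $j\le N$, are integers with $O(N\log N)$ digits. Exact Gaussian elimination therefore finds $m$ and $\widehat A$ in polynomial time \citep[Chapter 3]{schrijver}.

(ii) Each pair in $\widehat\cE\triangle\cE$ contributes at least $1/2$ to $\cD$. Next, $\cD=\mathrm{tr}\,C-\|\widehat A\|_F^2$ depends only on $C$. So the adjacency matrix $A'$ of the second graph is also at distance $\sqrt\cD$ from $\widehat A$, and $2|\cE'\triangle\cE|=\|A-A'\|_F^2\le4\cD$.

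(iii) We have $\cD=\sum_i\lambda_i^2\|w_i-P_\cK w_i\|^2$. If $i$ is not hidden, then $w_i=f(A)\bone$ for some polynomial $f$, and so $w_i\in\cK$.
\end{proof}

Two examples explain why the counts have to be used jointly and beyond their leading order.

\begin{example}\label{ex:pair}
Given $\Pi$, the count $C_{uv}$ is independent of $A_{uv}$. A rule which decides on the pair $\{u,v\}$ from $C_{uv}$ therefore errs with probability at least $\min(p_{uv},1-p_{uv})$, even if it also knows $W$ and $\Pi$. For non-degenerate $W$, its expected number of errors is at least of order $t^2$.
\end{example}

\begin{example}
For $\alpha>1$, consider the non-degenerate functions
\[
W_\pm(x,y)=\frac{2\pm(-1)^{\lfloor2x\rfloor+\lfloor2y\rfloor}}{4(1+\lfloor x\rfloor)^{\alpha}(1+\lfloor y\rfloor)^{\alpha}} .
\]
There are two communities. Under $W_+$ most links lie within them, and under $W_-$ most links lie between them. Exchanging the two halves of each unit interval in the variable of integration shows that all marginals $\mu_k$ are the same for $W_+$ and $W_-$.
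\end{example}

\subsection{Anti-concentration}

We state the two known inequalities on which we rely.

\begin{theorem}\label{thm:anti}
Let $\xi_1,\ldots,\xi_n$ be independent Bernoulli variables, and call $\xi_j$ free if its mean lies in $[\delta,1-\delta]$.
\begin{enumerate}[(i)]
\item If $|c_j|\ge a>0$ for at least $m\ge1$ free variables, then $\sum_jc_j\xi_j$ lies in any given interval of length $\ell$ with probability at most $c_\delta(1+\ell/a)/\sqrt m$, where $c_\delta$ depends only on $\delta$.
\item Let $f$ be a real multilinear polynomial of degree $D\ge1$, with $m$ non-zero monomials of degree $D$ on pairwise disjoint sets of free variables. Then $\PR(f(\xi)=0)$ is bounded by a function of $\delta,D,m$ which tends to $0$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) is the Kolmogorov--Rogozin inequality \citep{rogozin}. For fair bits, part (ii) is due to \citet{rv13}, with the bound $O(m^{-1/(D2^{D+1})})$; see \citet[Theorem 1.3]{mnv}. The stated version follows from it. Generate each free variable as a fair bit with probability $2\delta$, and condition on these choices and on the values of all variables that are not fair bits. Each of the $m$ monomials survives, independently and with its coefficient unchanged, with probability $(2\delta)^D$.

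\subsection{Eigenvalues and eigenvectors of $\cG_t$}

From now on, $A$ is the adjacency matrix of $\cG_t$. Adding isolated vertices does not affect the non-zero eigenvalues or their eigenvectors. In spectral arguments involving $H_L$, we therefore take the vertex set to be $\cV_t\cup H_L$, which does not depend on the edges inside $H_L$. Put
\[
\rho=t^{-2/3}.
\]

\begin{defn}
A unit vector $f$ is \emph{$L$-spread} if $|f(v)|\ge1/(L\sqrt t)$ for at least $t/L$ vertices $v\in H_L$. The two \emph{$L$-windows} are the sets $\{\lambda:r/L\le|\lambda|\le Lr\}$ with $r=\sqrt t$ and $r=t$. An index $i$ is \emph{$L$-regular} if $w_i$ is $L$-spread, $\lambda_i$ lies in an $L$-window, and $|\lambda_i-\lambda_j|\ge2\rho$ for all $j\ne i$.
\end{defn}

Spread vectors are a variant of the incompressible vectors of \citet{rv08}. Not every eigenvector of $\cG_t$ need be spread, but the exceptions have small weight.

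\begin{lemma}\label{lem:spread}
Let $\epsilon>0$. For every sufficiently large $L$, the following hold w.h.p.
\begin{enumerate}[(i)]
\item Every orthonormal family $(f_j)$ of vectors that are not $L$-spread satisfies $\sum_j\ip{f_j}{Af_j}^2\le\epsilon t^2$.
\item The eigenvalues outside the $L$-windows have weight at most $\epsilon t^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a large $L_0$, a partition of $\Omega_{L_0}$ into finitely many sets, say $q$, and a symmetric $W_0:\Omega_{L_0}^2\to[0,1]$ which is constant on products of these sets, such that
\[
\iint_{\R_+^2\setminus\Omega_{L_0}^2}W+\iint_{\Omega_{L_0}^2}(W-W_0)^2<\epsilon/8 .
\]
Let $H=H_{L_0}$ and $n=|H|$, so that $t/L_0\le n\le2L_0t$ w.h.p. Write $A=P+X+Y$, where $P$ and $X$ vanish outside $H\times H$, and on this set $P_{uv}=W_0(\eta_u,\eta_v)$, $X_{uu}=0$ and $X_{uv}=A_{uv}-p_{uv}$ for $u\ne v$. Then $P$ has rank at most $q$, and $\|Y\|_F^2\le\epsilon t^2/8$ w.h.p.\ by \eqref{eq:lln}.

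For each fixed $\kappa\in(0,1]$, w.h.p.
\begin{equation}\label{eq:net}
\|X_{S\times S}\|\le4\kappa^{1/4}\sqrt n\quad\text{for all }S\subset H\text{ with }|S|\le\kappa n .
\end{equation}
Indeed, Hoeffding's inequality gives $\PR(|\ip x{Xx}|>a\mid\Pi)\le2e^{-a^2}$ for a unit vector $x$. The norm in \eqref{eq:net} is at most twice the maximum of $|\ip x{Xx}|$ over a $1/4$-net with at most $9^{|S|}$ points. So \eqref{eq:net} fails with conditional probability at most $2(9e/\kappa)^{\kappa n}e^{-4\sqrt\kappa n}$, which tends to $0$. In particular, $\|X\|\le4\sqrt n$ w.h.p.

(i) Fix $\kappa$, and take $L\ge L_0$ so large that $t/L\le\kappa n$ and $1/(L\sqrt t)\le\kappa/\sqrt n$. If the unit vector $f$ is not $L$-spread, then $f|_H=x+y$, where $x$ and $y$ have disjoint supports, $x$ has at most $\kappa n$ non-zero entries, and $\|y\|\le\kappa$. Hence
\begin{align*}
|\ip f{Xf}|&\le|\ip x{Xx}|+|\ip y{X(2x+y)}|\le12\kappa^{1/4}\sqrt n\,\bigl\|f|_H\bigr\|,\\
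|\ip f{Pf}|&\le\bigl\|f|_H\bigr\|_1^2\le(\sqrt{\kappa n}+\kappa\sqrt n)^2\le4\kappa n .
\end{align*}
By orthonormality, $\sum_j\|f_j|_H\|^2\le n$ and $\sum_j\ip{f_j}{Yf_j}^2\le\|Y\|_F^2$. Also, $\sum_j|\ip{f_j}{Pf_j}|$ is bounded by the trace norm of $P$, which is at most $\sqrt q\,n$. Therefore
\[
\sum_j\ip{f_j}{Af_j}^2\le3\left(144\sqrt\kappa\,n^2+4\kappa\sqrt q\,n^2+\epsilon t^2/8\right)\le\epsilon t^2,
\]
provided that $\kappa$ was chosen small enough.

(ii) Let $\lambda_i'$ be the ordered eigenvalues of $P+X$. The Hoffman--Wielandt inequality gives $\sum_i(\lambda_i-\lambda_i')^2\le\epsilon t^2/8$. So the indices with $|\lambda_i-\lambda_i'|\ge|\lambda_i|/2$ have weight at most $\epsilon t^2/2$. The remaining indices satisfy $|\lambda_i'|>|\lambda_i|/2$. There are at most $n$ of them, since $P+X$ has rank at most $n$. At most $q$ of them have $|\lambda_i|>8\sqrt n$, since at most $q$ singular values of $P+X$ exceed $\|X\|$. For large $L$ we have $L\sqrt t\ge8\sqrt n$ and $Lt\ge\|A\|_F$. The remaining indices outside the windows then have weight at most $(nt+qt^2)/L^2\le\epsilon t^2/2$.
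\end{proof}

We next separate the eigenvalues, by adapting the interlacing argument of \citet{ntv}.

\begin{prop}\label{prop:regular}
Let $W$ be non-degenerate and $\epsilon>0$. For every sufficiently large $L$, w.h.p.\ the indices that are not $L$-regular have weight at most $4\epsilon t^2$.
\end{prop}

\begin{proof}
Take $L$ as in Lemma~\ref{lem:spread}. Let $J$ be the set of indices $i$ such that $w_i$ is $L$-spread and $\lambda_i$ lies in an $L$-window, but $i$ is not $L$-regular. It suffices to show that $\en(J)\le2\epsilon t^2$ w.h.p.

Choose $L'\ge L$ for which Lemma~\ref{lem:spread} holds with $\epsilon'=\epsilon/(16L^2)$, and use the vertex set $\cV_t\cup H_{L'}$. Apply Lemma~\ref{lem:free} to $L'$ and $\beta=1/(2L')$, and put $H'=H_L\cap H_{L'}^\beta$. For $u\in H'$, let $\lambda_j^u$ and $w_j^u$ be the ordered eigenvalues and orthonormal eigenvectors of the graph with $u$ deleted, chosen as functions of that graph. Set $w_j^u(u)=0$. Computing $\ip{w_i}{Aw_j^u}$ in two ways gives
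\begin{equation}\label{eq:minor}
(\lambda_i-\lambda_j^u)\ip{w_i}{w_j^u}=\ip{a_u}{w_j^u}\,w_i(u).
\end{equation}

W.h.p., each $i\in J$ has at least $t/(2L)$ vertices $u\in H'$ with $|w_i(u)|\ge1/(L\sqrt t)$. For such $u$, Cauchy interlacing provides $j\in\{i-1,i\}$ with $|\lambda_i-\lambda_j^u|<2\rho$. Then $\lambda_i^2\le2(\lambda_j^u)^2$ for large $t$, and \eqref{eq:minor} gives $|\ip{a_u}{w_j^u}|\le2Lt^{-1/6}$. Each $j$ arises from at most two indices $i$, so
\[
\en(J)\le\frac{8L}t\sum_{u\in H'}\ \sum_{j:\,|\ip{a_u}{w_j^u}|\le2Lt^{-1/6}}(\lambda_j^u)^2 .
\]
Since $\lambda_j^u=\ip{w_j^u}{Aw_j^u}$, Lemma~\ref{lem:spread}(i) shows that the terms in which $w_j^u$ is not $L'$-spread contribute at most $16L^2\epsilon't^2=\epsilon t^2$.

For the other terms, condition on $\Pi$ and on all edges except those between $u$ and $H_{L'}$. This determines $\lambda_j^u$ and $w_j^u$. At least $t/(2L')$ vertices $v\in H_{L'}$ form a free pair with $u$ and have $|w_j^u(v)|\ge1/(L'\sqrt t)$. By Theorem~\ref{thm:anti}(i), the term is present with conditional probability $O(t^{-1/6})$. As $\sum_j(\lambda_j^u)^2\le\|A\|_F^2$, the expected contribution of these terms on the event $\{|H_L|\le2Lt\}$ is $O(t^{11/6})$. Markov's inequality completes the proof.
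\end{proof}

\section{Reconstruction from common connections}\label{sec:main}

It remains to show that few regular indices have $\ip{w_i}\bone=0$. We first study the effect of resampling the edges within a fixed set $T$ of vertices, and then choose this set at random.

\subsection{Resampling a bounded set of edges}

For a non-empty $T\subset H_L$ and complex $\zeta$, define
\[
F(\zeta)=\det(I-\zeta^2C)\,\bigl((I-\zeta A)^{-1}\bone\bigr)\big|_T .
\]
The matrix $\det(I-\zeta^2C)(I-\zeta A)^{-1}$ has eigenvectors $w_j$, with eigenvalues
\begin{equation}\label{eq:eig}
(1+\zeta\lambda_j)\prod_{l\ne j}(1-\zeta^2\lambda_l^2).
\end{equation}
So $F$ is a vector of real polynomials, and $F(0)=\bone|_T$. For an $L$-regular index $i$ and large $t$, put
\[
\Delta_i=\log\frac{\max_{|z-\lambda_i|\le\rho}\|F(1/z)\|_\infty}{\max_{|z-\lambda_i|\le1/t}\|F(1/z)\|_\infty}\ \ge0,
\]
where $z$ is complex. The ratio $\Delta_i/\log t$ measures the order to which $F(1/z)$ approximately vanishes at $\lambda_i$. The next lemma shows that this order is bounded on average. It is essential that the bound does not depend on the size of $T$.

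\begin{lemma}\label{lem:growth}
There is $c_1$, depending only on $L$ and $\overline W$, such that for large $t$, on the event \eqref{eq:basic}, every non-empty $T\subset H_L$ satisfies
\[
\sum_{i\ L\text{-regular}}\lambda_i^2\Delta_i\le c_1t^2\log t .
\]
\end{lemma}

\begin{proof}
All constants in this proof depend only on $L$ and $\overline W$. We begin with two bounds on $F$. From \eqref{eq:eig} and $1+a\le2e^{a^2}$,
\begin{equation}\label{eq:F1}
\|F(\zeta)\|_\infty\le2\sqrt N\exp\bigl(|\zeta|^2\|A\|_F^2\bigr),
\end{equation}
where the number of vertices is $N=O(t^2)$. The second bound avoids the factor $\sqrt N$. Since $(I-\zeta^2C)^{-1}\bone=\bone+\zeta^2A(I-\zeta^2C)^{-1}\bd$, the matrix determinant lemma gives, for every vertex $v$,
\[
\det(I-\zeta^2C)\,\bigl((I-\zeta^2C)^{-1}\bone\bigr)(v)=\det\bigl(I-\zeta^2(C-\bd\,a_v^\top)\bigr).
\]
The entries in row $u$ of $C-\bd\,a_v^\top$ lie in $[-d_u,d_u]$. As in Fredholm's theory, expand the determinant in principal minors and apply Hadamard's inequality. The absolute values of the minors of order $m$ sum to at most $m^{m/2}(\sum_ud_u)^m/m!$. Using $\sum_ud_u=\|A\|_F^2$ and $(I-\zeta A)^{-1}=(I+\zeta A)(I-\zeta^2C)^{-1}$, we obtain
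\begin{equation}\label{eq:F2}
\|F(\zeta)\|_\infty\le\Bigl(1+|\zeta|\max_{v\in T}d_v\Bigr)\sum_{m\ge0}\frac{m^{m/2}}{m!}\bigl(|\zeta|^2\|A\|_F^2\bigr)^m,
\end{equation}
and this power series has infinite radius of convergence.

Fix $r\in\{\sqrt t,t\}$, and consider the subharmonic function
\[
g(\zeta)=\log\|F(8L\zeta/r)\|_\infty .
\]
We have $g(0)=0$. Using \eqref{eq:F1} if $r=\sqrt t$ and \eqref{eq:F2} if $r=t$, we get $g\le K:=ct^2/r^2$ on the closed unit disc. Let $\nu$ be the Riesz measure of $g$. The Poisson--Jensen formula \citep[Section 4.5]{ransford} reads
\[
K-g(\zeta)=g_0(\zeta)+\int_{|y|<1}\log\left|\frac{1-\bar y\zeta}{\zeta-y}\right|\nu(\diff y),
\]
where $g_0\ge0$ is harmonic in the disc and the integrand is non-negative. Setting $\zeta=0$ shows that $\nu\{|y|\le1/2\}\le K/\log2$. The sum of $g_0$ and the integral over $|y|>1/2$ is non-negative and harmonic on $|\zeta|<1/2$, and is at most $K$ at the origin. By Harnack's inequality, its gradient is $O(K)$ on $|\zeta|\le1/4$. The gradient of $\int_{|y|\le1/2}\log|1-\bar y\zeta|\,\nu(\diff y)$ is also $O(K)$ there. Thus
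\begin{equation}\label{eq:riesz}
g(\zeta)=\int_{|y|\le1/2}\log|\zeta-y|\,\nu(\diff y)+g_1(\zeta),\qquad|\zeta|\le1/4,
\end{equation}
where $g_1$ is harmonic and $|\nabla g_1|=O(K)$.

Let $J_r$ be the set of $L$-regular indices in the window belonging to $r$. The map $z\mapsto r/(8Lz)$ sends their eigenvalues to real points $\zeta_i$ with $1/(8L^2)\le|\zeta_i|\le1/8$, which are at least $\rho/(4L^3r)$ apart. For large $t$, the image of the disc $|z-\lambda_i|\le\rho$ lies in the disc of radius $\sigma=L\rho/(4r)$ about $\zeta_i$. The image of $|z-\lambda_i|\le1/t$ contains the disc of radius $\sigma'=1/(16L^3rt)$ about $\zeta_i$. The maximum of $g$ on the latter disc is at least its mean on the boundary circle. So \eqref{eq:riesz} gives
\[
\Delta_i\le O(K\sigma)+\int_{|y|\le1/2}\log\frac{|\zeta_i-y|+\sigma}{\max(|\zeta_i-y|,\sigma')}\,\nu(\diff y).
\]

We sum this over $i\in J_r$. By the separation of the $\zeta_i$, we have $|J_r|\sigma=O(1)$. For fixed $y$, order the $\zeta_i$ on each side of $\mathrm{Re}\,y$ by their distance from it. For the first point on each side, the integrand is at most $\log(1+\sigma/\sigma')=O(\log t)$. For the $(l+1)$th, it is $O(1/l)$. Hence $\sum_{i\in J_r}\Delta_i=O(K\log t)$. Multiplying by $L^2r^2$ and adding the two windows proves the lemma.
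\end{proof}

The next lemma treats the polynomial equation that will arise in the limit.

\begin{lemma}\label{lem:poly}
For $\delta>0$ and an integer $D\ge0$ there is a function $\psi_{\delta,D}$, with $\psi_{\delta,D}(s)\to0$ as $s\to\infty$, which has the following property. Let $\xi$ be the adjacency matrix of a random graph on a finite set $T$, with independent edges of probabilities $p_{uv}$. Suppose that at most $s/4$ vertices are blocked for each vertex. Let $\xi^*$ be a fixed symmetric matrix, and put $\Xi=\xi-\xi^*$. If $x\in\R^T$ has at least $s$ non-zero entries, and $Q:\R\to\R^T$ is a non-zero polynomial of degree at most $D$, then
\[
f(\xi):=\bigl\langle Q(\ip x{\Xi x}),\,\Xi x\bigr\rangle
\]
vanishes with probability at most $\psi_{\delta,D}(s)$.
\end{lemma}

\begin{proof}
Let $Q$ have degree $l$ and leading coefficient $c\in\R^T\setminus\{0\}$. For a pair $e=\{u,v\}$, put $g_e=2x_ux_v$ and $h_e=c_ux_v+c_vx_u$. As a polynomial in the edge variables, $f$ has degree at most $l+1$, and its part of this degree is $(\sum_eg_e\xi_e)^l\sum_eh_e\xi_e$. Make $f$ multilinear by using $\xi_e^2=\xi_e$. For a set $E$ of $l+1$ pairs, the coefficient of $\prod_{e\in E}\xi_e$ is then
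\begin{equation}\label{eq:coef}
l!\sum_{e\in E}h_e\prod_{e'\in E\setminus\{e\}}g_{e'} .
\end{equation}

Let $S$ be the support of $x$. Every vertex forms a free pair with at least $3s/4$ vertices of $S$. In particular, at least $3s/4$ free pairs have $g_e\ne0$.

We claim that at least $s/4$ free pairs have $h_e\ne0$. Choose $v$ with $c_v\ne0$. If the free pairs $\{u,v\}$ with $u\in S$ do not suffice, there is $S'\subset S$ with $|S'|\ge s/2$ on which $c_ux_v=-c_vx_u\ne0$. Then $c_u=\gamma x_u$ on $S'$ for some $\gamma\ne0$, and so $h_e=\gamma g_e\ne0$ for every pair inside $S'$. Any one vertex of $S'$ lies in at least $s/4$ free pairs inside $S'$, which proves the claim.

Among these pairs, at least $s/12$ have the same value of $\mathrm{sign}(g_eh_e)\in\{-1,0,1\}$. If this value is non-zero, any $l+1$ of them make \eqref{eq:coef} non-zero, because it equals $l!\prod_Eg_e\sum_Eh_e/g_e$. If the value is zero, these pairs have $g_e=0$. Then one of them, together with any $l$ free pairs having $g_e\ne0$, leaves exactly one non-zero term in \eqref{eq:coef}. In both cases, we find $\lfloor s/(12(D+1))\rfloor$ non-zero monomials of degree $l+1$ on disjoint sets of free variables. Now apply Theorem~\ref{thm:anti}(ii).
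\end{proof}

\begin{defn}\label{def:test}
Fix positive constants $L,B,s$ and positive integers $M,k$. Let $T\subset H_L$ have $M$ elements. An index $i$ is \emph{testable} on $T$ if it is $L$-regular and the following hold, with $x=\sqrt t\,w_i|_T$:
\begin{enumerate}[(a)]
\item $\|x\|^2\le B$, and $|x_v|\ge1/L$ for at least $s$ vertices $v\in T$;
\item $\sum_{j\ne i}\bigl\|w_j|_T\bigr\|^2/|\lambda_j-\lambda_i|\le t^{-1/4}$;
\item $\Delta_i\le k\log t$.
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:resample}
Fix $\delta$ and the constants in Definition~\ref{def:test}. The following holds for all $t$ larger than a bound depending only on these constants. Fix $\Pi$, a set $T\subset H_L$ of size $M$, and all edges that are not inside $T$. Suppose that at most $s/4$ vertices of $T$ are blocked for each vertex of $T$. Draw the edges inside $T$ independently with probabilities $p_{uv}$. Then, for each index $i$,
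\[
\PR\bigl(i\text{ is testable on }T\text{ and }\ip{w_i}\bone=0\bigr)\le\psi_{\delta,3k}(s).
\]
\end{prop}

\begin{proof}
Suppose that there are counterexamples along a sequence $t\to\infty$. In each of them, pick a value $\xi^*$ of the $T\times T$ block for which the event occurs. In this proof, $A$, $\lambda_j$, $w_j$ and $F$ refer to the graph with that block. Identify $T$ with $\{1,\ldots,M\}$. Passing to a subsequence, we may assume that $\xi^*$ is constant and that $\sqrt t\,w_i|_T\to x$, where $x$ has at least $s$ non-zero entries.

\emph{A polynomial limit.} Let $Q_t(\tau)$ be $F(1/(\lambda_i+\tau/t))$, divided by the maximum of its $\ell^\infty$ norm over $|\tau|\le1$. It is analytic on $|\tau|\le t\rho=t^{1/3}$, and by (c) its norm is at most $t^k$ there. By Cauchy's estimates, its $l$th Taylor coefficient has norm at most $\min(1,t^{k-l/3})$. Hence the sum of the terms with $l>3k$ tends to $0$ locally uniformly. Along a further subsequence, $Q_t$ converges locally uniformly to a real polynomial $Q$ of degree at most $3k$. The normalization ensures that $Q\ne0$.

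\emph{The perturbed eigenvector.} Fix any value $\xi$ of the block, and regard $\Xi=\xi-\xi^*$ as a matrix supported on $T\times T$, so that $\|\Xi\|\le M$. Put
\[
R(z)=\sum_{j\ne i}\frac{w_jw_j^\top}{z-\lambda_j},\qquad|z-\lambda_i|\le\rho .
\]
Regularity and (b) give $\|R(z)_{T\times T}\|\le2t^{-1/4}$. At $z=\lambda_i\pm\rho$, the $T\times T$ block of $(zI-A)^{-1}$ therefore has norm at most $Bt^{-1/3}+2t^{-1/4}$, which tends to $0$. So for large $t$ neither of these two points is an eigenvalue of $A+\gamma\Xi$ for any $\gamma\in[0,1]$. By continuity, the $i$th eigenvalue $\tilde\lambda$ of $A+\Xi$ is simple and lies within $\rho$ of $\lambda_i$.

Let $\tilde w$ be a corresponding eigenvector. From $(\tilde\lambda I-A)\tilde w=\Xi\tilde w$ we get
\begin{equation}\label{eq:pert}
\tilde w=\ip{\tilde w}{w_i}w_i+R(\tilde\lambda)\Xi\tilde w,\qquad(\tilde\lambda-\lambda_i)\ip{\tilde w}{w_i}=\ip{w_i}{\Xi\tilde w}.
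\end{equation}
Restricted to $T$, the first identity says that
\[
\tilde w|_T=\ip{\tilde w}{w_i}\bigl(I-R(\tilde\lambda)_{T\times T}\,\Xi\bigr)^{-1}w_i|_T .
\]
If $\ip{\tilde w}{w_i}$ were zero, then $\tilde w|_T$, and hence $\tilde w$, would vanish. We may thus normalize by $\ip{\tilde w}{w_i}=1$, and then
\begin{equation}\label{eq:limits}
\sqrt t\,\tilde w|_T\to x,\qquad t(\tilde\lambda-\lambda_i)\to\ip x{\Xi x}.
\end{equation}

\emph{Orthogonality to $\bone$.} Since $\ip{w_i}\bone=0$, we have
\[
F(1/z)=z\det(I-z^{-2}C)\,(R(z)\bone)|_T,\qquad|z-\lambda_i|\le\rho,
\]
and \eqref{eq:pert} gives the exact identity $\ip{\tilde w}\bone=\ip{R(\tilde\lambda)\bone}{\Xi\tilde w}$. Consequently, $\ip{\tilde w}\bone=0$ implies
\[
\Bigl\langle Q_t\bigl(t(\tilde\lambda-\lambda_i)\bigr),\ \Xi\,\sqrt t\,\tilde w|_T\Bigr\rangle=0 .
\]
By \eqref{eq:limits}, the left side converges to the quantity $f(\xi)$ of Lemma~\ref{lem:poly}. There are only finitely many values of $\xi$. So, far enough along the subsequence, the event in the proposition is contained in $\{f(\xi)=0\}$. By Lemma~\ref{lem:poly}, its probability is at most $\psi_{\delta,3k}(s)$, a contradiction.
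\end{proof}

\subsection{Asymptotic recovery of the links}

Let $\widehat\cE_t$ be the set $\widehat\cE$ computed from the common connection matrix of $\cG_t$. By Lemma~\ref{lem:walk}, the computation takes polynomial time and uses neither $W$ nor $t$.

\begin{theorem}\label{thm:main}
Let $W$ be a non-degenerate graphex function. Then the following hold as $t\to\infty$.
\begin{enumerate}[(i)]
\item The set $J_t$ of hidden indices of $\cG_t$ satisfies $\en(J_t)/t^2\convp0$.
\item $|\widehat\cE_t\triangle\cE_t|/|\cE_t|\convp0$.
\item $\max_{\cE'}|\cE'\triangle\cE_t|/|\cE_t|\convp0$, where the maximum is over all simple graphs $(\cV_t,\cE')$ with the same common connection matrix as $\cG_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (ii) and (iii) follow from (i), Lemma~\ref{lem:walk} and $|\cE_t|/t^2\convp\overline W/2$. To prove (i), fix $\epsilon>0$ and choose constants in the following order. Take $L$ for which \eqref{eq:basic} and Proposition~\ref{prop:regular} hold. Put $\beta=1/(200L^3)$, and take $\delta$ from Lemma~\ref{lem:free}. Take an integer $k\ge c_1/\epsilon$, with $c_1$ from Lemma~\ref{lem:growth}. Finally, let $M$ be a large integer, and put
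\[
s=M/(8L^2),\qquad B=2LM/\epsilon .
\]
We require $\psi_{\delta,3k}(s)\le\epsilon$, and impose two more lower bounds on $M$ below.

Write $H'=H_L^\beta$. Given $\Pi$, and provided that $|H'|\ge M$, choose $T$ uniformly among the subsets of $H'$ of size $M$, independently of the edges. Let $\mathcal A$ be the event that \eqref{eq:basic} holds, that $|H_L\setminus H'|\le\beta t$, and that the indices which are not $L$-regular have weight at most $4\epsilon t^2$. Then $\PR(\mathcal A)\to1$, and $t/(2L)\le|H'|\le2Lt$ on $\mathcal A$.

Let $\mathcal B$ be the event that $T$ is defined and at most $s/4$ vertices of $T$ are blocked for each vertex of $T$. On $\mathcal A$, the proportion of $H'$ blocked for a given vertex of $H'$ is at most $1/(100L^2)$, whereas $s/4=M/(32L^2)$. By Hoeffding's inequality for sampling without replacement and a union bound, $\PR(\mathcal A\setminus\mathcal B)\le\epsilon$ if $M$ is large.

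We now fix a graph in $\mathcal A$, and bound the expected weight, over the choice of $T$, of the $L$-regular indices that fail each condition of Definition~\ref{def:test}.

\emph{Condition (a).} For a regular index, $\E_T\|x\|^2\le tM/|H'|\le2LM$, so $\|x\|^2>B$ has probability at most $\epsilon$. Moreover, a proportion of at least $1/(4L^2)$ of the vertices of $H'$ have $\sqrt t\,|w_i(v)|\ge1/L$. If $M$ is large, then $T$ contains at least $s$ of them with probability at least $1-\epsilon$. The expected weight failing (a) is thus at most $4\epsilon\overline Wt^2$.

\emph{Condition (b).} Put $m_j=\|w_j|_{H'}\|^2$, so that $m_j\le1$ and $\sum_jm_j=|H'|$. By Markov's inequality, the expected weight failing (b) is at most
\begin{equation}\label{eq:condb}
t^{1/4}\,\frac M{|H'|}\sum_{i\text{ regular}}\ \sum_{j\ne i}\frac{\lambda_i^2m_j}{|\lambda_i-\lambda_j|}.
\end{equation}
If $|\lambda_j|\le|\lambda_i|/2$, then $|\lambda_i-\lambda_j|\ge\sqrt t/(2L)$, so these terms of the double sum add up to $O(t^{5/2})$. In the other terms, $\lambda_i^2m_j\le4\lambda_j^2$. The regular eigenvalues $\lambda_i$, $i\ne j$, are at least $2\rho$ away from each other and from $\lambda_j$, so $\sum_i|\lambda_i-\lambda_j|^{-1}=O(\rho^{-1}\log t)$. These terms therefore add up to $O(t^{8/3}\log t)$. Hence \eqref{eq:condb} is $O(t^{23/12}\log t)$.

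\emph{Condition (c).} By Lemma~\ref{lem:growth}, the weight failing (c) is at most $c_1t^2/k\le\epsilon t^2$ for every $T$.

It remains to bound the weight of the set $J'$ of indices which are both testable and hidden. Their eigenvalues are simple, so they satisfy $\ip{w_i}\bone=0$. Let $A^0$ be $A$ with the $T\times T$ block set to zero, and let $\lambda_i^0$ be its ordered eigenvalues. Weyl's inequality gives $|\lambda_i-\lambda_i^0|\le M$, and thus $\lambda_i^2\le2(\lambda_i^0)^2$ for $i\in J'$ and large $t$. The matrix $A^0$ and the event $\mathcal B$ are determined by $\Pi$, $T$ and the edges that are not inside $T$. Conditioning on these and applying Proposition~\ref{prop:resample}, we find
\[
\E[\en(J');\mathcal B]\le2\epsilon\,\E\bigl[\|A^0\|_F^2;\mathcal B\bigr]\le2\epsilon\overline Wt^2 .
\]

Altogether,
\[
\E[\en(J_t);\mathcal A\cap\mathcal B]\le\bigl((5+6\overline W)\epsilon+o(1)\bigr)t^2,\qquad\PR(\mathcal A\cap\mathcal B)\ge1-\epsilon-o(1).
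\]
Since $\epsilon$ is arbitrary, Markov's inequality proves (i).
\end{proof}

\begin{remark}
The theorem concerns the links of the graph from which the counts were computed. It does not predict a link that was withheld before counting. Given $\Pi$, such a link is independent of all the other edges, and the bound of Example~\ref{ex:pair} applies to it.
\end{remark}

\section{Neighborhoods of typical vertices}\label{sec:nbhd}

In a sparse graphex process, the number of vertices is $o(t^2)$. Theorem~\ref{thm:main} thus leaves open whether the links of a typical vertex can be recovered. We answer this for two regularly varying classes. Write $h\in\RV_{-\alpha}$ if $h(tx)/h(t)\to x^{-\alpha}$ for all $x>0$; see \citet{bgt} for Karamata's theorem and asymptotic inversion. Let $\Gamma(v)$ be the set of neighbors of $v$.

\paragraph{Separable case.}
A leaf is recognized by the value $1$ on the diagonal of $C$, and its column in $C$ equals $a_z$, where $z$ is its neighbor. So $C$ displays the vector $a_z$ for every vertex $z$ that has a leaf, although it does not display the name of $z$. We estimate this name by the vertex $\pi(z)$ whose column in $\widehat A$ is closest to $a_z$, with ties broken in a fixed order. The sets
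\[
\widehat\Gamma(v)=\{\pi(z):z\text{ has a leaf and }a_z(v)=1\}
\]
can then be computed from $C$ in polynomial time.

\begin{theorem}\label{thm:sep}
Let $W(x,y)=U(x)U(y)$, where $U:\R_+\to(0,1]$ is non-increasing, $U(x)<1$ for $x>0$, and $U\in\RV_{-\alpha}$ with $\alpha>1$. Then
\[
\frac{|\{v\in\cV_t:\widehat\Gamma(v)=\Gamma(v)\}|}{|\cV_t|}\convp1 .
\]
\end{theorem}

\begin{proof}
Choose $b=b(t)\in\RV_{1/\alpha}$ with $tU(b)\to1$. Fix $L\ge1$, and let $H=\{v\in\Pi_t:\eta_v\le L\}$. The positive constants $c,c'$ may depend on $L$.

First we show that every vertex of $H$ has many leaves. Let $S$ be the set of points of $\Pi_t$ with latent value in $[b,2b]$. On $S$, the value of $U$ is of order $1/t$. Also $|S|/(tb)\convp1$, and the expected number of edges inside $S$ is $O(b^2)=o(tb)$. So w.h.p.\ at least $tb/2$ points of $S$ have no neighbor in $S$, and w.h.p.\ $\sum_{v\in\Pi_t}U(\eta_v)\le2t\int U$. Given $\Pi$ and the edges inside $S$, each of these points is independently a leaf of a given $z\in H$ with probability at least $c/t$. By Chernoff's bound, w.h.p.\ every $z\in H$ has at least $c'b$ leaves. The case $L=1$ also shows that $|\cV_t|\ge c_0tb$ w.h.p., where $c_0>0$ depends only on $U$.

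Next, for some $c_2>0$, w.h.p.
\begin{equation}\label{eq:apart}
\|a_z-a_{z'}\|\ge2c_2\sqrt t\quad\text{for all }z\in H,\ z'\in\cV_t\setminus\{z\}.
\end{equation}
Indeed, given the two points, the number of other points adjacent to $z$ but not to $z'$ is Poisson with mean at least $tU(L)\int U(1-U)$. It is independent of the event $z'\in\cV_t$, which has probability $O(tU(\eta_{z'}))$. By the Slivnyak--Mecke formula, the expected number of pairs violating \eqref{eq:apart} is $O(t^3e^{-ct})$ for small $c_2$.

Call $v$ inaccurate if its column in $\widehat A$ is at distance at least $c_2\sqrt t$ from $a_v$. There are at most $\cD/(c_2^2t)$ such vertices, which is $o_p(t)$ by Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:walk}(iii). If $z\in H$ is accurate, then the column of $\pi(z)$ in $\widehat A$ is at distance less than $c_2\sqrt t$ from $a_z$. By \eqref{eq:apart}, the map $\pi$ is injective on the accurate vertices of $H$, and for these $\pi(z)\ne z$ forces $\pi(z)$ to be inaccurate. Hence $H^*=\{z\in H:\pi(z)\ne z\}$ has size $o_p(t)$.

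We have $\widehat\Gamma(v)=\Gamma(v)$ whenever $\Gamma(v)\subset H\setminus H^*$. To count the other vertices, fix $\gamma>0$. W.h.p.\ at most $2\gamma tb$ points have $\eta_v\le\gamma b$. By Karamata's theorem, $t\int_{\gamma b}^\infty U\le c_\gamma b$ for large $t$, with $c_\gamma$ independent of $L$. So w.h.p.\ every vertex of $H$ has at most $2c_\gamma b$ neighbors with $\eta_v>\gamma b$, and $H^*$ has $o_p(tb)$ such neighbors in total. Finally, the expected number of points with $\eta_v>\gamma b$ that have a neighbor outside $H$ is at most $c_\gamma tb\int_L^\infty U$. Divide by $c_0tb$, and let $t\to\infty$, then $L\to\infty$, and then $\gamma\to0$.
\end{proof}

\paragraph{Non-separable case.}
The hypothesis of the next result holds for $W(x,y)=(1+x+y)^{-\alpha}$ with $\alpha>2$. More generally, it holds under the uniformity condition of \citet[Section 2.3]{dwd} when $\alpha>2$ and the limit function is bounded away from $0$ and $\infty$ on the unit sphere.

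\begin{prop}\label{prop:nonsep}
Let $W$ be a graphex function, and let $h\in\RV_{-\alpha}$ with $\alpha>2$. Suppose that $W(x,y)/h(x\vee y)$ is bounded away from $0$ and $\infty$ for large $x\vee y$. Then $\E|\cV_t|=t^{\alpha/(\alpha-1)+o(1)}$. Moreover, for some $c>0$, w.h.p.\ there is a simple graph on $\cV_t$ with the same common connection matrix as $\cG_t$, in which at least $c\,\E|\cV_t|$ vertices have different neighborhoods.
\end{prop}

\begin{proof}
By Karamata's theorem, $\mu_1(x)$ is of order $xh(x)$. Choose $b\in\RV_{1/(\alpha-1)}$ with $tb\,h(b)\to1$. Since $\alpha>2$,
\[
\E|\cV_t|\le tb+t^2\int_b^\infty\mu_1(x)\,\diff x=O(tb).
\]
Let $Z$ be the number of isolated edges whose endpoints have latent values in $[b,2b]$. Uniformly for $x,y\in[b,2b]$, the value $W(x,y)$ is of order $1/(tb)$, $t\mu_1(x)=O(1)$, and
\[
t\mu_2(x,y)\le t\mu_1(x)\sup_zW(y,z)\to0 .
\]
So the probability that two or four given points $x_j$ in this range have no further neighbors is $(1+o(1))\exp(-t\sum_j\mu_1(x_j))$. The Slivnyak--Mecke formula gives
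\[
\E Z\sim\frac{t^2}2\iint_{[b,2b]^2}W(x,y)e^{-t\mu_1(x)-t\mu_1(y)}\,\diff x\,\diff y,
\]
which is of order $tb$, and $\E[Z(Z-1)]\le(1+o(1))(\E Z)^2$. Thus $\E|\cV_t|$ is of order $tb$, and $Z/\E Z\convp1$. Replacing the isolated edges $\{u_j,v_j\}$ by $\{u_j,v_{j+1}\}$, with indices taken cyclically, changes $2Z$ neighborhoods and leaves $C$ unchanged.
\end{proof}

\begin{remark}
By Markov's inequality, the proportion of vertices affected in Proposition~\ref{prop:nonsep} is bounded away from zero in probability. Also, $\alpha/(\alpha-1)\to2$ as $\alpha\downarrow2$. So the bounds $o_p(t^2)$ in Theorem~\ref{thm:main}(i) and (iii) cannot be replaced by $O_p(t^{2-c})$ with any $c>0$ independent of $W$.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that, for every integrable non-degenerate graphex function, the exact common connection counts and the degrees determine all but a vanishing fraction of the links, and that these links can be found in polynomial time. Releasing the counts therefore comes close to releasing the network. For a typical vertex, the answer depends on the bivariate tail of the graphex function. Its neighborhood is recovered in the separable class of Theorem~\ref{thm:sep}, and need not be determined in the non-separable class of Proposition~\ref{prop:nonsep}.

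Several questions remain open. Our proof uses compactness and gives no rate of convergence. It does not cover bipartite graphex functions, for which the polynomial in Lemma~\ref{lem:poly} can vanish identically on the admissible edges. The reconstruction rule also relies on the degrees and on exact arithmetic. It would be useful to know how much noise must be added to the counts before they stop revealing the links.

\end{document}
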